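# Tracking Generalized Minor Eigenvalues and Eigenfilter Outputs of Tapped-Delay-Line Signals in Polylogarithmic Time per Sample

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Adaptive algorithms for generalized minor component analysis (GMCA) take at least order $n$ operations per sample in dimension $n$, and they only approximate the components of the current autocorrelation pencil. This paper removes both limitations, for eigenvalues and filter outputs, when the inputs consist of $c$ tapped delay lines carrying bounded real signals. Let $\Gamma$ bound the dimension, the inverse accuracy $1/\varepsilon$, the input resolution, the window parameters and $\|R_x^{-1}\|$. A deterministic algorithm returns the $r$th generalized eigenvalue of the exponentially weighted pencil $(R_y,R_x)$ to within $\varepsilon$ at every sample. It has no latency and, after initialization, uses $(c\log\Gamma)^{O(1)}$ bit operations per sample in the worst case, for any $r$. When the adjacent eigenvalue gaps are at least $\varepsilon$, it also returns the outputs of the $r$th eigenfilter and of the $r$-dimensional minor subspace. The two forgetting factors may differ, and rounding errors do not accumulate. The result is asymptotic, and the exponent of the logarithm is large.

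**INDEX TERMS** Generalized minor component analysis, subspace tracking, tapped delay line, displacement structure, self-stabilizing property.

## I. INTRODUCTION

The generalized minor components (GMCs) of two signals are the eigenvectors that belong to the smallest eigenvalues of their autocorrelation pencil. They are used in total least squares, frequency estimation and beamforming. In these applications the pencil changes with every sample, so the cost per sample decides whether a method can run in real time. Often the quantity needed at each sample is an eigenvalue or a filter output, rather than the weight vector itself.

Li *et al.* [1] extend the self-stabilized rule of Douglas, Kung and Amari [2] to GMCA. They update two exponentially weighted matrices and an inverse at a cost of $O(n^2)$ per sample, prove convergence for a fixed pencil, and extract further components one after another. Related adaptive methods are given in [3], [4]. For inputs with shift structure, the trackers in [5], [6] reduce the cost to order $n$ per component. All these methods follow the current eigenvectors only approximately.

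Accurate methods are no cheaper. A rank-one update of an eigendecomposition costs at least order $n^2$ [7], and a structured eigensolver [8] run afresh costs at least order $n$. Dynamic algorithms for general matrices [9], [10] approximate an extreme eigenvalue at a cost polynomial in $1/\varepsilon$, and they must read the whole update. For least squares, where no eigenvalue has to be found, Slock and Maouche [11] obtained a sublinear cost per sample by block processing. We know of no published eigenvalue tracker whose cost per sample is polylogarithmic in $n$.

This paper gives such a tracker for bounded tapped-delay-line inputs. Its cost is polynomial in the number of lines and in the logarithms of the dimension, accuracy, conditioning and window parameters. For a fixed number of lines and polynomially bounded parameters, this is asymptotically less than the cost of one inner product $w^Tx$. The $r$th eigenvalue is found without computing the preceding ones and without any gap condition. Eigenfilter and subspace outputs need a gap, which enters the cost only through its logarithm.

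The method rests on two observations. During $m$ samples, a frequency band of width $1/m$ interacts with the new data and with the other bands through a subspace of small numerical dimension. During the same samples, the wanted eigenvalue can move past only $O(m)$ others. The transfer functions of all $m$ bands are therefore needed only on a spectral window in which they have nearly $m$ poles in total, and they can be tabulated there at nearly linear cost in $m$.

Several ingredients are known. They are the Cauchy-like form of Toeplitz-like matrices [12], the low numerical rank of its off-diagonal blocks [13], [14], the butterfly exchange of time and frequency resolution [15], dyadic scheduling without delay [16], and the counting of eigenvalues by substructures [17]. The contribution here is to combine them with shrinking spectral windows, and to bound the errors for all time.

Section II states the problem. Section III gives the main theorem and the algorithm. Section IV treats self-stabilization, and Section V proves the accuracy and cost bounds. Section VI covers multiple components and full weight vectors. Section VII concludes.

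## II. PRELIMINARIES

### A. NOTATION

The superscripts $T$ and $*$ denote the transpose and the conjugate transpose. Matrix norms are spectral norms, and $\operatorname{Arg}$ is the principal argument.

| Symbol | Meaning |
|---|---|
| $n\ge2$, $c$ | Dimension and number of delay lines |
| $u$ | Either of the two inputs $y$ and $x$ |
| $C$ | Cyclic shift, $(Cv)_l=v_{l-1\bmod n}$ |
| $e(\varphi)$ | $\exp(2\pi\mathrm i\varphi)$ |
| $\Gamma$, $\ell$ | Size parameter and $\log_2\Gamma$ |
| $\mathrm{poly}$ | A quantity bounded by $(c\ell)^{O(1)}$ |

All implied constants are absolute. Costs are bit operations on a random-access machine.

### B. FORMULATIONS RELATED TO GMCA

We make three assumptions.

**(A1)** The $n$ coordinates are divided into $c$ consecutive blocks. Within each block, each of $y_k$ and $x_k$ lists the latest samples of a real scalar signal, newest first. The samples lie in $[-1,1]$ and vanish for $k\le0$.

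**(A2)** As in [1], the matrices obey

$$R_u(k)=\alpha_uR_u(k-1)+u_ku_k^T,\qquad R_u(0)=\rho_uI, \tag{1}$$

with $1/2\le\alpha_u<1$ and $\rho_u\ge0$. We also allow the *ordinary case* $x\equiv0$, $\alpha_x=\rho_x=1$, in which $R_x\equiv I$.

**(A3)** A known power of two $\Gamma$ bounds $n$, $1/\varepsilon$, $\rho_u$, $\alpha_u^{-n}$ and $\|R_x(k)^{-1}\|$ for all $k\ge0$. The samples, $\alpha_u$ and $\rho_u$ are multiples of $1/\Gamma$.

In particular, $1-\alpha_u\ge1/\Gamma$ whenever $\alpha_u<1$. The bound on $\alpha_u^{-n}$ is mild: this quantity is bounded by a constant when the window length $1/(1-\alpha_u)$ is at least $n$. Since $\Gamma$ can be enlarged, we assume that it exceeds a suitable absolute constant.

We number the eigenvalues in increasing order, $\lambda_1(k)\le\dots\le\lambda_n(k)$, with

$$R_y(k)w_l=\lambda_l(k)R_x(k)w_l,\qquad w_l^TR_x(k)w_m=\delta_{lm}.$$

Set $\lambda_0=-\infty$ and $\lambda_{n+1}=\infty$. Let $E$ be the $n\times c$ matrix of unit vectors at the first positions of the blocks, and define

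$$Z_k=[E,\ y_k,\ x_k],\qquad \Pi_r(k)=\sum_{l\le r}w_lw_l^T .$$

The vector $Z_k^Tw_r$ contains the leading taps of the $r$th eigenfilter and its outputs $w_r^Ty_k$ and $w_r^Tx_k$. The matrix $Z_k^T\Pi_rZ_k$ contains the corresponding quantities for the minor subspace. In the ordinary case, these include the energy and the newest entries of the projection of $y_k$ on that subspace.

### C. STANDARD TOOLS

**(T1)** Consider interpolation of degree $d$ at the Chebyshev points of the first kind on an interval $Q$. The Lagrange polynomials satisfy $\sum_a|L_a|\le d+1$ on $Q$. If $f$ is analytic and bounded by $f_0$ within distance $|Q|/2$ of $Q$, then some polynomial of degree at most $d$ is within $2f_02^{-d}$ of $f$ on $Q$. Hence the interpolation error is at most $2(d+2)f_02^{-d}$ [18], [19]. We apply this entrywise to matrices.

**(T2)** The inverse and the eigenvalues of a $\sigma\times\sigma$ matrix with $p$-bit entries can be found to absolute error $2^{-p}$ in $(\sigma p)^{O(1)}$ operations. One uses exact rational arithmetic and polynomial root-finding [20].

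**(T3)** With $p$-bit data and accuracy, Fourier transforms of length $N$ and products of polynomials of degree $N$ cost $N(p\log N)^{O(1)}$. A polynomial of degree $N$ in $e(\varphi)$ can be evaluated at $N'$ real points in $(N+N')(p\log N)^{O(1)}$ operations. One computes its Taylor expansions on a regular grid by the FFT [21].

## III. NOVEL GENERALIZED MINOR COMPONENT TRACKING ALGORITHM

The wanted index may change with time. An index $r_0$ is given initially, and $r_k\in\{1,\dots,n\}$ arrives with sample $k$, subject to $|r_k-r_{k-1}|\le1$.

**Theorem 1:** Assume (A1)–(A3). There is a deterministic algorithm that uses $n\cdot\mathrm{poly}$ bits of memory, $n\cdot\mathrm{poly}$ operations for initialization, and at most $\mathrm{poly}$ operations for each sample. At every $k\ge1$, before receiving the next sample, it returns the following to within $\varepsilon$, where $r=r_k$:

(a) the eigenvalue $\lambda_r(k)$;

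(b) the matrix $Z_k^T\Pi_r(k)Z_k$, provided $\lambda_{r+1}(k)-\lambda_r(k)\ge\varepsilon$;

(c) the vector $Z_k^Tw_r(k)$ up to sign, provided that in addition $\lambda_r(k)-\lambda_{r-1}(k)\ge\varepsilon$.

The proof is completed in Section V. The algorithm uses the parameters

$$h=\lceil\log_2n\rceil,\qquad\theta=\Gamma^{-40},\qquad q=C_0\ell^2,$$

where the integer constant $C_0$ is chosen in Theorem 5. We may assume $q\le\Gamma$. For $t\le0$, put $r_t=r_0$ and $R_u(t)=\alpha_u^t\rho_uI$, so that (1) holds at all integer times.

### A. THE PENCIL IN THE FREQUENCY DOMAIN

By (A1),

$$u_k=Cu_{k-1}+E\xi_{u,k},\qquad \xi_{u,k}=E^T(u_k-Cu_{k-1})\in[-2,2]^c .$$

Define $n\times c$ correlation arrays by $H_u(k)=0$ for $k\le0$ and

$$H_u(k)=\alpha_uH_u(k-1)+\bigl(u_k-\tfrac12E\xi_{u,k}\bigr)\xi_{u,k}^T .$$

Let $F$ be the unitary transform $(Fv)(\varphi)=n^{-1/2}\sum_{l=0}^{n-1}v_le(l\varphi)$, with rows indexed by $\Phi=\{0,1/n,\dots,(n-1)/n\}$. Put

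$$Y_k=F\,[E,\ y_k,\ H_y(k),\ x_k,\ H_x(k)].$$

This matrix has $3c+2$ columns and norm $\Gamma^{O(1)}$. Its rows satisfy $Y_k(\varphi)=Y_{k-1}(\varphi)\Theta_k(\varphi)$, where $\Theta_k(\varphi)$ is the matrix of the following map on row vectors $a$:

$$a_E^+=a_E,\qquad a_u^+=e(\varphi)a_u+a_E\xi_{u,k},\qquad a_{H_u}^+=\alpha_ua_{H_u}+\bigl(a_u^+-\tfrac12a_E\xi_{u,k}\bigr)\xi_{u,k}^T. \tag{2}$$

Write $\Theta_{t,t'}=\Theta_{t+1}\cdots\Theta_{t'}$. It is a polynomial of degree at most $t'-t$ in $e(\varphi)$. Unrolling (2) shows that the norms of its coefficients sum to $\Gamma^{O(1)}$ when $t'-t\le6n$. A balanced product tree and (T3) therefore compute it to $O(q)$ bits in $(1+t'-t)\cdot\mathrm{poly}$ operations.

Define the matrix $K_u(\omega)$ by

$$aK_u(\omega)b^*=\frac{e(\omega)a_u\bar b_u-\alpha_u\,(a_{H_u}b_E^*+a_Eb_{H_u}^*)}{e(\omega)-\alpha_u}.$$

In the ordinary case, set $K_x=0$ and omit the terms for $x$ in (3) and (7).

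**Theorem 2:** Let $p(\varphi)$ be the $u$-column of $\Theta_k(\varphi)$. For real $\varphi,\psi$,

$$\Theta_k(\varphi)K_u(\varphi-\psi)\Theta_k(\psi)^*-\alpha_uK_u(\varphi-\psi)=p(\varphi)p(\psi)^*. \tag{3}$$

Consequently, for $\varphi,\psi\in\Phi$,

$$(FR_u(k)F^*)_{\varphi\psi}=\alpha_u^k\rho_u\delta_{\varphi\psi}+Y_k(\varphi)K_u(\varphi-\psi)Y_k(\psi)^*. \tag{4}$$

*Proof:* Let $a^+=a\Theta_k(\varphi)$, $b^+=b\Theta_k(\psi)$ and $\omega=\varphi-\psi$. From (2),

$$a^+_{H_u}b_E^*+a_E(b^+_{H_u})^*=\alpha_u(a_{H_u}b_E^*+a_Eb_{H_u}^*)+a_u^+\bar b_u^+-e(\omega)a_u\bar b_u .$$

Substitution gives

$$(e(\omega)-\alpha_u)\bigl[a^+K_u(b^+)^*-\alpha_u\,aK_ub^*\bigr]=(e(\omega)-\alpha_u)\,a_u^+\bar b_u^+ ,$$

which is (3). Equation (4) holds for $k\le0$. By (3), its right side obeys the transformed recursion (1). ∎

Fix a reference time $t_0\ge-4n$. For $t_0\le t\le t_0+6n$, define

$$A_t=\alpha_y^{t_0-t}FR_y(t)F^*,\qquad B_t=\alpha_x^{t_0-t}FR_x(t)F^*,\qquad M_t(z)=A_t-zB_t. \tag{5}$$

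By (A3),

$$A_t\succeq0,\qquad B_t\succeq\Gamma^{-1}I,\qquad\|A_t\|,\|B_t\|\le\Gamma^{12}. \tag{6}$$

The eigenvalues of $(A_t,B_t)$ are $\mu_l=(\alpha_x/\alpha_y)^{t-t_0}\lambda_l(t)$ and lie in $[0,\Gamma^{13}]$. Set $\Omega_{\max}=[-1,\Gamma^{13}+1]$. We call $z$ *admissible* if $\operatorname{Re}z\in\Omega_{\max}$ and $\theta\le\operatorname{Im}z\le1/\theta$.

Put $\mathcal K_t=\alpha_y^{t_0-t}K_y-z\alpha_x^{t_0-t}K_x$. By (4), the entries of $M_t(z)$ are $Y_t(\varphi)\mathcal K_t(\varphi-\psi)Y_t(\psi)^*$, plus a diagonal term that does not depend on $t$. Let $p_{u,m}$ be the $u$-column of $\Theta_{t,m}$. Telescoping (3) gives

$$\begin{aligned}\Psi(\varphi,\psi)&:=\Theta_{t,t'}(\varphi)\mathcal K_{t'}(\varphi-\psi)\Theta_{t,t'}(\psi)^*-\mathcal K_t(\varphi-\psi)\\&=\sum_{m=t+1}^{t'}\Bigl[\alpha_y^{t_0-m}p_{y,m}(\varphi)p_{y,m}(\psi)^*-z\alpha_x^{t_0-m}p_{x,m}(\varphi)p_{x,m}(\psi)^*\Bigr].\end{aligned} \tag{7}$$

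The first line makes $\Psi$ cheap to evaluate. The second shows that it is a trigonometric polynomial of degree at most $t'-t$ in each variable.

### B. A SMOOTH EIGENVALUE COUNT

Call a matrix $N$ *dissipative* if $(N-N^*)/(2\mathrm i)\preceq-\delta I$ for some $\delta>0$. Then $\|N^{-1}\|\le1/\delta$, and the eigenvalues of $N$ lie in the open lower half-plane. Let $\nu(N)$ be $-1/\pi$ times the sum of their arguments. This is a continuous branch of $-\pi^{-1}\arg\det N$ on the convex set of dissipative matrices.

Suppose that $N$ and $N+UVU^*$ are dissipative, and let $\kappa_l$ be the eigenvalues of $U^*N^{-1}UV$. Then

$$\nu(N+UVU^*)-\nu(N)=-\frac1\pi\sum_l\operatorname{Arg}(1+\kappa_l). \tag{8}$$

Indeed, $\det(N+\tau UVU^*)=\det N\prod_l(1+\tau\kappa_l)$ is nonzero for $0\le\tau\le1$. No factor can therefore meet the negative real axis.

For $J\subseteq[0,1)$, let $M_t[J]$ be the principal submatrix on $\Phi\cap J$. Let $\mu_{l,J}$ be the eigenvalues of $(A_t[J],B_t[J])$. For real $s$,

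$$\nu_{t,J}(s):=\nu\bigl(M_t[J](s+\mathrm i\theta)\bigr)=\sum_l\Bigl(\frac12+\frac1\pi\arctan\frac{s-\mu_{l,J}}\theta\Bigr). \tag{9}$$

To see this, apply the congruences by $B_t[J]^{-\tau/2}$, $0\le\tau\le1$. They preserve dissipativity and the argument of the determinant.

Write $\nu_t=\nu_{t,[0,1)}$. This function is increasing, has slope at most $n/\theta$, and is within $0.01$ of $0$ and $n$ at the two ends of $\Omega_{\max}$. Given its values to within $0.01$, bisection finds a point where it is within $0.1$ of any attained level in $O(\ell)$ evaluations.

The difference $M_{t+1}-M_t$ has the form $UVU^*$ with $V$ of order two. Hence (8) gives

$$|\nu_{t'}(s)-\nu_t(s)|\le2(t'-t). \tag{10}$$

### C. TILES AND THEIR MERGING

A *band of level $j$*, $0\le j\le h$, is a half-open dyadic interval $J\subseteq[0,1)$ of length $2^{-j}$. Its *pieces* are the maximal dyadic subintervals $Q$ for which

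$$|Q|\le\operatorname{dist}(Q,\partial J)\quad\text{or}\quad|Q|=1/(16\Gamma).$$

There are $O(\ell)$ pieces, and they partition $J$. Each piece of a half of $J$ lies in one piece of $J$.

On every piece, take the interpolation nodes $\varphi_a$ of degree $(j+1)q$. Let $L_a^J$ be the Lagrange polynomial of $\varphi_a$ on its piece, extended by zero. Let $U_{t,J}$ have rows indexed by $\varphi\in\Phi\cap J$, with $a$th block column $L_a^J(\varphi)Y_t(\varphi)$.

The *tile* $(t,J)$ consists of $\nu_{t,J}$ and the transfer function

$$W_{t,J}(z)=U_{t,J}^*\,M_t[J](z)^{-1}\,U_{t,J}.$$

Both are zero if $\Phi\cap J$ is empty. The order of $W_{t,J}$ is $O(c\ell^4)$, however many frequencies $J$ contains. At level $h$, a band contains at most one frequency, and the tile is given explicitly by (4) and (9).

Let $J$ have level $j<h$ and halves $J_1,J_2$, and let $0\le t'-t\le3\cdot2^j$. Define

$$D(\varphi,\psi)=\begin{cases}\Psi(\varphi,\psi),&\varphi,\psi\text{ in the same half},\\ \Psi(\varphi,\psi)+\mathcal K_t(\varphi-\psi),&\text{otherwise}.\end{cases}$$

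Let $a,a'$ run over the nodes of the two halves, and let $b$ run over the nodes of $J$. Form the block matrices

$$V_{aa'}=D(\varphi_a,\varphi_{a'}),\qquad P_{ab}=L_b^J(\varphi_a)\,\Theta_{t,t'}(\varphi_a),\qquad W=W_{t,J_1}\oplus W_{t,J_2}.$$

The *merge* estimates the tile $(t',J)$ by

$$\widehat W=P^*(I+WV)^{-1}WP,\qquad\widehat\nu=\nu_{t,J_1}+\nu_{t,J_2}-\frac1\pi\sum_l\operatorname{Arg}(1+\kappa_l). \tag{11}$$

Here $\kappa_l$ are the eigenvalues of $WV$, and the second formula is used at $z=s+\mathrm i\theta$. Once $\Theta_{t,t'}$ is known at the nodes, a merge at one point costs $\mathrm{poly}$ by (T2).

### D. THE SCHEDULE

For each level $j$ and each multiple $t$ of $2^j$, the algorithm builds a *record* $(j,t)$. The work is spread over the sampling steps $t,\dots,t+2^j-1$.

For $j<h$, the *parent* of $(j,t)$ is the unique record $(j+1,t_p)$ with $t-t_p\in\{2\cdot2^j,\,3\cdot2^j\}$. The parent is complete before step $t$. Each chain of parents ends at a *root* $(h,t_0)$, with $0\le t-t_0<6n$. A record uses the time $t_0$ of its root in (5).

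A record consists of a window $\Omega\subseteq\Omega_{\max}$ and a table for each of its $2^j$ tiles. The table represents $\nu_{t,J}(s)$ and $W_{t,J}(s+\mathrm i\eta)$ for $s\in\Omega$ and $\eta\in\mathcal T$. The fixed set $\mathcal T$ contains $\theta$, $1/\theta$, and the interpolation nodes of degree $q$ on each interval $[2^a\theta,2^{a+1}\theta]$ between them.

A *direct value* of a tile is computed from the explicit formula if $j=h$. Otherwise it is computed by merging values interpolated from the parent's tables. The full count $\nu_t(s)$ is evaluated from the direct values of all $2^j$ tiles, by merging them to level $0$ with $t'=t$.

**TABLE 1. Construction of the record $(j,t)$.**

| Step | Operation |
|---|---|
| 1 | If $j=h$, compute $Y_t$ as in Section IV and start from $\Omega_{\max}$. Otherwise, evaluate $\Theta_{t_p,t}$ at all nodes of level $j+1$ and start from the parent's window. |
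| 2 | If the computed $\nu_t$ at the left end is below $r_t-9\cdot2^j-\frac12$, move that end by bisection until $\nu_t$ is within $0.1$ of this level. Treat the right end symmetrically, with level $r_t+9\cdot2^j+\frac12$. The result is $\Omega$. |
| 3 | For each band $J$, start from $\Omega$. Repeatedly halve every interval longer than $\theta$ over which the direct value of $\nu_{t,J}$ increases by at least $1/8$. |
| 4 | Subdivide each resulting interval by halving, until every part $Q$ has $\lvert Q\rvert\le\theta$ or lies at distance at least $\lvert Q\rvert$ from the ends of that interval. |
| 5 | On each part, store the direct values at the interpolation nodes of degree $q$. |
| 6 | If $j=0$, form the outputs as in Section V. |

Initialization runs this schedule on zero signals from time $-2\cdot2^h$ to time $0$, skipping records that have no parent. All records needed for $k\ge1$ then exist. Stored numbers have $O(q)$ bits.

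## IV. SELF-STABILIZING ANALYSIS

No table depends on an earlier table of the same level. The only quantities propagated indefinitely are $FH_u(t)$ and the scalars $\alpha_u^t\rho_u$, at the root times. In the ordinary case, those for $x$ are constants and are not updated.

For $t\le0$, these quantities are known. For later roots, the columns $FE$ and $Fu_t$ are recomputed from the sample buffers. The columns $FH_u(t)$ are taken from

$$Y_t(\varphi)=Y_{t-2^h}(\varphi)\,\Theta_{t-2^h,t}(\varphi),$$

and each scalar is multiplied by $\alpha_u^{2^h}$. By (T3), this costs $n\cdot\mathrm{poly}$ with a rounding error of at most $2^{-q-1}/\Gamma$ per update.

**Theorem 3:** Suppose that the stored quantities for $u$ have error at most $\delta_0\le\Gamma$ at one root time. After $m$ further updates, their error is at most

$$\alpha_u^{m2^h}\delta_0+2^{-q-1}.$$

In particular, after correct initialization, the root data have error at most $2^{-q}$ at all times.

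*Proof:* By (2), an error in $FH_u$ affects no other column and is multiplied by $\alpha_u^{2^h}\le1-1/\Gamma$ in one update. The same holds for the scalar. The rounding errors thus form a geometric series with sum at most $2^{-q-1}$. ∎

*Remark 1:* Section V uses only this bound on the root data. Suppose that a fault destroys the tables and changes the recursive quantities by at most $\Gamma$, but leaves the sample buffers, indices and schedule intact. Abandon any record that exceeds its time budget. The outputs are then correct again after $O(n+\ell^2/(1-\alpha))$ samples, where $\alpha$ is the largest forgetting factor below one.

## V. ACCURACY AND COMPLEXITY ANALYSIS

We first bound the error of one merge, then the error of all tables, and then their size.

**Theorem 4:** There is an absolute constant $C_1$ with the following property. Let $z$ be admissible, let the two input tiles be known to error $\delta$, and suppose $\delta+2^{-q}\le\Gamma^{-C_1}$. Then the computed merge (11) is within $\Gamma^{C_1}(\delta+2^{-q})$ of the tile $(t',J)$.

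*Proof:* Put $N=M_t[J_1]\oplus M_t[J_2]$ and $U=U_{t,J_1}\oplus U_{t,J_2}$. The matrices $U,V,P$ have norm $\Gamma^{O(1)}$, by (T1) and the bound $|e(\omega)-\alpha_u|\ge1/\Gamma$ for real $\omega$. We claim that

$$\|M_{t'}[J]-N-UVU^*\|+\|U_{t',J}-UP\|\le\Gamma^{O(1)}2^{-q}. \tag{12}$$

By (4) and (7), the entries of $M_{t'}[J]-N$ are $Y_t(\varphi)D(\varphi,\psi)Y_t(\psi)^*$. The entries of $UVU^*$ have the same form, with $D$ replaced by its piecewise interpolant in both variables. By (T1), it suffices to bound $D$ when one variable is real and the other is within $|Q|/2$ of a piece $Q$ of one half.

The term $\Psi$ has degree at most $3\cdot2^j$, and $|Q|\le2^{-j-1}$. Its exponentials are therefore bounded by a constant in this region, so $\|\Psi\|\le\Gamma^{O(1)}$.

The term $\mathcal K_t$ occurs only when the variables belong to different halves. Fix the real variable $\psi$. The poles in $\varphi$ are

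$$\psi+m+\mathrm i\,\frac{\ln(1/\alpha_u)}{2\pi},\qquad m\in\mathbb Z .$$

Their real parts are outside the interior of the half containing $Q$, and their imaginary parts are at least $1/(2\pi\Gamma)$. By the definition of a piece, they are at distance at least $|Q|$ from $Q$. Since $|Q|\ge1/(16\Gamma)$, we obtain $\|\mathcal K_t\|\le\Gamma^{O(1)}$ within $|Q|/2$ of $Q$. The argument for $\psi$ is symmetric. This bounds the first term of (12).

The $b$th block of row $\varphi$ of $U_{t',J}$ is $Y_t(\varphi)L_b^J(\varphi)\Theta_{t,t'}(\varphi)$. In $UP$, the function $L_b^J\Theta_{t,t'}$ is replaced by its interpolant of degree $(j+2)q$ on each piece of a half. On such a piece, $L_b^J$ is a polynomial of degree at most $(j+1)q$. Also, $\Theta_{t,t'}$ is within $\Gamma^{O(1)}2^{-q}$ of a polynomial of degree at most $q$. Interpolation reproduces the product of these two polynomials exactly. This proves (12).

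By (6), both $N$ and $M_{t'}[J]$ are dissipative with constant $\theta/\Gamma$. By (12) and convexity, $N_\tau=N+\tau UVU^*$ is dissipative with constant $\theta/(2\Gamma)$ for $0\le\tau\le1$. The Woodbury identity gives

$$U^*N_\tau^{-1}U=(I+\tau WV)^{-1}W,\qquad(I+\tau WV)^{-1}=I-\tau U^*N_\tau^{-1}UV. \tag{13}$$

In particular, $\|(I+\tau WV)^{-1}\|\le\Gamma^{O(1)}$.

With exact inputs, (8) and (13) show that (11) returns $(UP)^*N_1^{-1}UP$ and $\nu(N_1)$. On the convex set of matrices with dissipativity constant $\theta/(2\Gamma)$, inversion and $\nu$ have Lipschitz constants $\Gamma^{O(1)}$. For $\nu$, this follows from $d\nu=-\pi^{-1}\operatorname{Im}\operatorname{tr}(N^{-1}dN)$. Thus (12) bounds the error by $\Gamma^{O(1)}2^{-q}$.

It remains to allow errors in $W$, $V$ and $P$. For large $C_1$, the bound on $(I+\tau WV)^{-1}$ persists under these errors. The first formula of (11) is then Lipschitz with constant $\Gamma^{O(1)}$. So is the second, because

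$$\sum_l\operatorname{Arg}(1+\kappa_l)=\operatorname{Im}\int_0^1\operatorname{tr}\bigl[(I+\tau WV)^{-1}WV\bigr]\,d\tau .$$

Finally, $|1+\tau\kappa_l|\ge\Gamma^{-O(1)}$ for all $\tau\in[0,1]$. Hence $1+\kappa_l$ is at distance $\Gamma^{-O(1)}$ from $(-\infty,0]$, and (T2) computes its argument accurately. ∎

**Theorem 5:** For a sufficiently large $C_0$, every record $(j,t)$ has the following properties.

(i) Its direct values, interpolated values and evaluations of $\nu_t$ have error at most $\Gamma^{-100}$.

(ii) Its window contains

$$S_{j,t}=\{s\in\Omega_{\max}:|\nu_t(s)-r_t|\le9\cdot2^j\},$$

and $|\nu_t(s)-r_t|\le9\cdot2^j+1$ throughout the window.

*Proof:* We use induction from the root, and consider the error first.

At a root, direct values have error $\Gamma^{O(1)}2^{-q}$, by Theorem 3 and the explicit formula. Elsewhere, they are obtained by one merge from the parent's interpolated values. Theorem 4 controls this merge and the further merges used for $\nu_t$.

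Assume that the computed counts have error at most $0.01$. If an interval longer than $\theta$ contains some $\mu_{l,J}$, then (9) increases over it by more than $\pi^{-1}\arctan1=1/4$. Step 3 splits every such interval. After Step 4, each part $Q$ therefore satisfies

$$|Q|\le\theta\quad\text{or}\quad\operatorname{dist}(Q,\mu_{l,J})\ge|Q|\ \text{ for all }l.$$

Let $s$ be complex and within $|Q|/2$ of $Q$. In either case, $s+\mathrm i\eta$ for $\eta\ge\theta$, and also $s-\mathrm i\theta$, are at distance at least $\theta/2$ from every $\mu_{l,J}$. Hence $\|M_t[J](s+\mathrm i\eta)^{-1}\|\le2\Gamma/\theta$. The derivative of (9) is analytic and at most $4n/\theta$ in the same convex region.

All tabulated functions are thus analytic and bounded by $\Gamma^{O(1)}$ there. By (T1), interpolation multiplies the error of the direct values by at most $\Gamma^{O(1)}$ and adds $\Gamma^{O(1)}2^{-q}$.

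Each computed value is separated from the root data by at most $h$ merges and $h+1$ interpolations along any path. Its error is therefore at most $\Gamma^{C_2(h+1)}2^{-q}$. The constant $C_2$ does not depend on $C_0$, because only $q\le\Gamma$ was used in these bounds. Since $h\le\ell$, a large $C_0$ makes the error smaller than both $\Gamma^{-100}$ and $\Gamma^{-C_1}/2$. This justifies each use of Theorem 4 and of the accuracy $0.01$ in the induction.

For (ii), the set $S_{j,t}$ is a nonempty interval. If $j<h$, then (10) gives

$$|\nu_t(s)-\nu_{t_p}(s)|+|r_t-r_{t_p}|\le3(t-t_p)\le9\cdot2^j .$$

Hence $S_{j,t}\subseteq S_{j+1,t_p}$, which lies in the parent's window. Step 2 thus starts from an interval containing $S_{j,t}$. Its two target levels lie $1/2$ outside the range defining $S_{j,t}$, so it removes no point of this set. At the final endpoints, the count is at most $0.6$ outside that range. Monotonicity proves (ii). ∎

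**Theorem 6:** A record of level $j$ is built with $2^j\cdot\mathrm{poly}$ operations and bits of storage.

*Proof:* Step 1 has this cost by (T3). Step 2 evaluates $\nu_t$ at $O(\ell)$ points, and each evaluation uses $O(2^j)$ merges.

Let $\sigma=O(c\ell^4)$ bound the order of every matrix $V$. Apply Theorem 4 to exact tiles with $t'=t$. The sum in (11) has at most $\sigma$ terms, so

$$|\nu_{t,J}-\nu_{t,J_1}-\nu_{t,J_2}|\le\sigma+1 .$$

Summing over the $2^j-1$ merges from level $j$ to level $0$ gives

$$\Bigl|\nu_t(s)-\sum_{J\text{ of level }j}\nu_{t,J}(s)\Bigr|\le2^j(\sigma+1).$$

Let $\Delta_J$ be the increase of $\nu_{t,J}$ over $\Omega$. By Theorem 5(ii),

$$\sum_J\Delta_J\le18\cdot2^j+2+2^{j+1}(\sigma+1)=2^j\cdot\mathrm{poly}. \tag{14}$$

Every interval split in Step 3 has a true increase of at least $1/10$. At most $10\Delta_J$ intervals are therefore split at each depth, and there are $O(\ell)$ depths. Step 4 divides each resulting interval into $O(\ell)$ parts. The table for $J$ thus has $O((1+\Delta_J)\ell^2)$ parts.

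Each part needs $\mathrm{poly}$ direct values. Each direct value needs at most two binary searches, two interpolations and one merge. Summing with (14) proves the claim. ∎

*Proof of Theorem 1:* By Theorem 6, each of the $h+1$ levels needs $\mathrm{poly}$ operations per sampling step. A record of level $j$ can be discarded $2^{j+1}$ steps after it is started. Only $O(n)$ past samples of each line are needed. This gives the bounds on memory and initialization. The record $(0,k)$ is built during step $k$, and it remains to extract the outputs from it.

*Eigenvalues.* Let $m\in\{r-1,r\}$ with $m\ge1$. By Theorem 5, bisection in the window finds $s_m$ with $|\nu_k(s_m)-(m-\frac12)|\le0.1$.

If $\mu_m\le s_m-n\theta$, then (9) gives $\nu_k(s_m)\ge m-1/\pi$. If $\mu_m\ge s_m+n\theta$, it gives $\nu_k(s_m)\le m-1+1/\pi$. Both are impossible, so

$$|s_m-\mu_m|\le n\theta .$$

The ratio between $\mu_m$ and $\lambda_m(k)$ is known and lies in $[\Gamma^{-6},\Gamma^6]$. Rescaling $s_r$ proves (a).

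*Subspace outputs.* The functions $L_a^{[0,1)}$ sum to one, and the columns of $FZ_k$ are columns of $Y_k$. Summing blocks of $W_{k,[0,1)}$ therefore gives

$$G(z)=(FZ_k)^*M_k(z)^{-1}FZ_k=\sum_l\frac{g_lg_l^T}{\mu_l-z},\qquad g_l=\alpha_x^{(k-t_0)/2}Z_k^Tw_l .$$

The vectors $g_l$ are real, and $\sum_l\|g_l\|^2\le\Gamma\,n(c+2)\le\Gamma^4$.

Suppose that $\lambda_{m+1}-\lambda_m\ge\varepsilon$, so that $\mu_{m+1}-\mu_m\ge\Gamma^{-7}$. Put $s=s_m+\Gamma^{-8}$. Then $\mu_m<s<\mu_{m+1}$, and

$$\Gamma^{-9}\le|\mu_l-s|\le2\Gamma^{13}\quad\text{for all }l.$$

Thus $|\nu_k(s)-m|<1$, and $s$ lies in the window. With real and imaginary parts taken entrywise, consider

$$\frac1{2\theta}\operatorname{Im}G(s+\mathrm i/\theta)-\frac1\pi\int_\theta^{1/\theta}\operatorname{Re}G(s+\mathrm i\eta)\,d\eta. \tag{15}$$

Writing $d=\mu_l-s$, the coefficient of $g_lg_l^T$ in (15) is

$$\frac1{2(1+d^2\theta^2)}-\frac1\pi\Bigl(\arctan\frac1{d\theta}-\arctan\frac\theta d\Bigr).$$

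This is within $\Gamma^{-26}$ of $1$ for $l\le m$, and within $\Gamma^{-26}$ of $0$ for $l>m$.

On each interval $[2^a\theta,2^{a+1}\theta]$, the function $\eta\mapsto G(s+\mathrm i\eta)$ satisfies (T1) with bound $\Gamma^{O(1)}$. We integrate its interpolant at the heights in $\mathcal T$. By Theorem 5(i), this evaluates (15) to error $\Gamma^{-50}$. Multiplication by $\alpha_x^{t_0-k}\le\Gamma^6$ gives $Z_k^T\Pi_mZ_k$ to error $\Gamma^{-15}$. Taking $m=r$ proves (b).

*Eigenfilter outputs.* Subtract the results for $m=r$ and $m=r-1$, with $\Pi_0=0$. This gives $gg^T$, where $g=Z_k^Tw_r$, to error $O(\Gamma^{-15})$. Symmetrize the result and take a nearest positive semidefinite matrix $\hat g\hat g^T$ of rank at most one. Its error is also $O(\Gamma^{-15})$. In the Frobenius norm,

$$\|\hat g-g\|^2\,\|\hat g+g\|^2\le2\|\hat g\hat g^T-gg^T\|_F^2 .$$

Hence $\hat g$ is within $O(\Gamma^{-7})\le\varepsilon$ of $g$ or $-g$. This proves (c). All the extraction steps cost $\mathrm{poly}$. ∎

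## VI. MULTIPLE GENERALIZED MINOR COMPONENT EXTRACTION

Any $p$ components are tracked by $p$ independent copies of the algorithm, at $p\cdot\mathrm{poly}$ operations per sample. No component is used to compute another, so errors do not pass between them. If only the joint output of the first $r$ components is needed, one copy suffices by Theorem 1(b).

A weight vector has $n$ entries and cannot be written out within the time bound of Theorem 1. It can be obtained on request at nearly the cost of writing it.

**Theorem 7:** Assume (A1)–(A3), and let $b\in[-1,1]^n$ be given at time $k$. With $n\cdot\mathrm{poly}$ additional operations, one can compute $\Pi_r(k)b$ to within $\varepsilon$ under the gap condition of Theorem 1(b). Under the conditions of Theorem 1(c), the same holds for $w_r(w_r^Tb)$.

*Proof:* Retain the data of the last three roots, and compute $Y_k=Y_{t_0}\Theta_{t_0,k}$ at all frequencies by (T3). Append the column $Fb$, and extend the kernels by zero.

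Fix one of the points $z$ used in (15). Merge the explicit tiles of level $h$ to level $0$ with $t'=t=k$. For each band, store $T_J=(I+VW)^{-1}P$. Put $X_J=M_k[J]^{-1}U_{k,J}$. By (12) and the Woodbury identity,

$$\|X_J-(X_{J_1}\oplus X_{J_2})T_J\|\le\Gamma^{O(1)}2^{-q},\qquad\|T_J\|\le\Gamma^{O(1)}.$$

We have $Fb=U_{k,[0,1)}a$ for an explicit vector $a$. Apply the matrices $T_J$ to $a$, from level $0$ to level $h$, where $X_J$ is explicit. This gives $M_k(z)^{-1}Fb$ in $n\cdot\mathrm{poly}$ operations. The error is $\Gamma^{O(h)}2^{-q}$, which is negligible for large $C_0$.

Now use (15) with $F^*M_k(z)^{-1}Fb$ in place of $G(z)$. The same scalar coefficients appear. Moreover, $\sum_l\|w_l\|\,|w_l^Tb|\le n\Gamma$ by the Cauchy–Schwarz inequality. Rescaling gives $\Pi_mb$ to error $\Gamma^{-15}$, and both claims follow. ∎

*Remark 2:* Take the ordinary case with $\rho_y=0$ and two lines,

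$$y_k=(d(k),v(k),\dots,v(k-n+2))^T .$$

Let $f$ be the first unit vector. The residual of the exponentially weighted total least-squares filter from $v$ to $d$ is $w_1^Ty_k/w_1^Tf$. Apply Theorem 1(c) with accuracy $\varepsilon^3/(8\sqrt n)$. This gives the residual to within $\varepsilon$ in $\mathrm{poly}$ operations per sample, whenever $\lambda_2-\lambda_1\ge\varepsilon$ and $|w_1^Tf|\ge\varepsilon$.

*Remark 3:* The theorems concern the pencil (1) itself. They use no statistical model, and they do not say how well this pencil estimates a population quantity. The merges involve matrices of order $O(c\ell^4)$, so the construction is not competitive at present filter lengths. No simulations are reported.

## VII. CONCLUSION

Under (A1)–(A3), a generalized eigenvalue of any chosen index can be tracked to high accuracy, without latency, in $(c\log\Gamma)^{O(1)}$ worst-case bit operations per sample. When the adjacent gaps are at least the requested accuracy, the same holds for the eigenfilter and minor-subspace outputs. The only recursive numerical state is contractive, so a fixed word length suffices for all time. For these outputs and tapped-delay-line inputs, a cost linear in the dimension is therefore not necessary. Reducing the exponent of the logarithm enough to obtain a practical tracker remains open.
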